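# Spanning Tree Constrained Determinantal Point Processes are as Hard as Wedge Products in Twice the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuoka and Ohsaka proved that normalizing a determinantal point process (DPP) constrained to spanning trees or forests is #P-hard. We identify the optimal base of the exponential running time: it is exactly the square of the optimal base for computing wedge products. This holds when the parameter is the number $n$ of vertices of a multigraph, even for kernels of treewidth 2. For spanning trees it also holds for diagonal-plus-rank-$r$ kernels, even on simple graphs of treewidth 2. Consequently, the running times $4^n$ and $4^r$ are optimal under the Log-Set Cover Conjecture. We also show that the recent FPRAS for these normalizing constants cannot be extended to kernels with one negative eigenvalue unless NP = RP, even if every principal submatrix of order less than $n$ is positive definite.

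## 1 Introduction

A positive semi-definite kernel $\mathbf A$ indexed by a finite set $E$ defines a *determinantal point process (DPP)*, which gives each $S\subseteq E$ the weight $\det(\mathbf A_S)$. Inference relies on the sum of these weights, the *normalizing constant*. Without constraints it equals $\det(\mathbf A+\mathbf I)$ [16].

The cost of normalization changes when only some subsets are allowed. A cardinality constraint keeps it polynomial [16]. Requiring one item from each of $n$ parts makes it #P-hard [5], although inclusion–exclusion over the parts needs only $2^n$ polynomial-time steps.

Matsuoka and Ohsaka [18] studied two constraints given by a graph $G=(V,E)$ with $n$ vertices and $m$ edges. Write $\mathcal T$ and $\mathcal F$ for the families of its spanning trees and forests, and put

$$
\mathsf Z_{\mathrm T}(\mathbf A,G)=\sum_{S\in\mathcal T}\det(\mathbf A_S),\qquad
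\mathsf Z_{\mathrm F}(\mathbf A,G)=\sum_{S\in\mathcal F}\det(\mathbf A_S).
$$

We use this notation for any symmetric rational $\mathbf A$. The *treewidth of* $\mathbf A$ is that of the graph of its nonzero off-diagonal entries. In [18], both sums are shown to be #P-hard when $G$ and $\mathbf A$ have treewidth 2. The mixed discriminant is also reduced to both, as evidence against a fully polynomial-time randomized approximation scheme (FPRAS).

Two algorithms limit any strengthening of these results. Brand and Pratt [3, Theorem 1] apply a differential operator given by a skew circuit to a $k\times k$ symbolic determinant in time $4^k$, up to polynomial factors. This gives time $4^n$ for $\mathsf Z_{\mathrm T}$. (See [19] for other parameterized algorithms.) Chen and Liu [8, Corollary C.13] recently gave an FPRAS for the mixed discriminant, and for the sum of $\det(\mathbf A_S)$ over the bases of any matroid when $\mathbf A$ is positive semi-definite. This covers $\mathsf Z_{\mathrm T}$, and also $\mathsf Z_{\mathrm F}$ by summing over truncations.

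Our aim is to push the hardness results up to these two limits. The graphs of [18] cannot reach the first one. After their auxiliary edges are contracted they express a partition constraint, for which time $2^n$ suffices.

### 1.1 Our Contributions

**Exponential Cost of Computing $\mathsf Z_{\mathrm T}$ and $\mathsf Z_{\mathrm F}$.** Throughout, $L$ denotes the bit length of the input.

**Definition 1.** The *base* of a problem with parameter $\kappa$ is the infimum of all $\beta\ge1$ for which it can be solved in time $\beta^\kappa L^{O(1)}$. The exponent of $L$ may depend on $\beta$.

Let $\Lambda_N$ be the exterior algebra over $\mathbb Q$ on anticommuting generators $\xi_1,\dots,\xi_N$. Its degree-$p$ part $\Lambda^p$ has as a basis the monomials $\xi_I$ with $|I|=p$.

**Definition 2.** An instance of WEDGE is a sequence of homogeneous elements of $\Lambda_N$, each given by its list of nonzero terms, whose degrees sum to $N$. The task is to compute the coefficient of $\xi_1\cdots\xi_N$ in their product. Let $\gamma$ be the base of WEDGE with parameter $N$.

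Multiplying from left to right shows $\gamma\le2$. Our main theorem, proved in Section 2, is unconditional. It holds for deterministic algorithms and also for bounded-error randomized ones.

**Theorem 3.** *Each of the following problems has base exactly $\gamma^2$.*

- *(a) Computing $\mathsf Z_{\mathrm T}(\mathbf A,G)$ for a multigraph $G$ and a positive semi-definite $\mathbf A$, with parameter $n$.*
- *(b) Computing $\mathsf Z_{\mathrm F}(\mathbf A,G)$ for the same inputs, with parameter $n$.*
- *(c) Computing $\mathsf Z_{\mathrm T}(\mathbf D+\mathbf U\mathbf U^\top,G)$ for a simple graph $G$, a nonnegative diagonal $\mathbf D$, and $\mathbf U\in\mathbb Q^{E\times r}$, with parameter $r$.*

*The base is unchanged if $\mathbf A$ is positive definite and of treewidth at most $2$ in (a) and (b), and if $G$ has treewidth at most $2$ in (c).*

Problem (c) measures the distance from the matrix-tree theorem, which is the case $r=0$.

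The *Log-Set Cover Conjecture* of Krauthgamer and Trabelsi [15] states that for every $\epsilon>0$ there is $\Delta$ such that Set Cover with $N$ elements and sets of size at most $\Delta\log N$ cannot be solved in time $(2-\epsilon)^NL^{O(1)}$. We use its version for randomized algorithms and prove the following in Section 3.

**Corollary 4.** *Problems (a) and (b) are solvable in time $4^nL^{O(1)}$, and (c) in time $4^rL^{O(1)}$. Under the Log-Set Cover Conjecture, the constant $4$ cannot be lowered in any of these bounds, even with the treewidth restrictions of Theorem 3.*

The upper bounds use known tools. For $\mathsf Z_{\mathrm T}$ they are essentially those of [3], and for $\mathsf Z_{\mathrm F}$ we add an identity of Caracciolo et al. [4]. The new part is the converse, which encodes *two* generators per vertex or unit of rank. The closest lower bound we know, for determinantal sieving [10], encodes one Set Cover element per unit of rank.

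The difficulty is that graphs and symmetric kernels give access only to the $\mathrm{SL}_2$-invariant part of $\Lambda_{2k}$. This subalgebra is generated by the lifts of extensor-coding [2], and it is the apolar algebra of the symmetric determinant [20, 21]. We let many commuting copies of $\mathrm{SL}_2$ act at once. Bessel's inequality then shows that every component of an instance is nearly invariant under one of them. The use of several symmetric copies resembles hole-fixing in fast matrix multiplication [9].

**Remark 5.** The original Set Cover Conjecture, for sets of constant size, has been refuted in recent preprints [7, 14]. The saving in [7] extends to sets of size $(\log N)/64$. To our knowledge the logarithmic conjecture remains open, and Theorem 3 does not depend on it. We do not determine $\gamma$ unconditionally. Also, the lower bounds for (a) and (b) use up to $2^{\delta n}$ parallel edges, for arbitrarily small $\delta>0$. For simple graphs with parameter $n$ we obtain only the upper bound.

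**Inapproximability with One Negative Eigenvalue.** The two distributions involve only minors of order at most $n-1$. They are therefore well defined whenever the principal submatrices of those orders are positive definite. Local positivity of this kind is studied in [1]. With this relaxation, the inapproximability anticipated in [18] holds in a strong form.

**Theorem 6.** *For every integer $c\ge1$, approximating $\mathsf Z_{\mathrm T}(\mathbf A,G)$ or $\mathsf Z_{\mathrm F}(\mathbf A,G)$ within a factor of $2^{m^c}$ is NP-hard, even if*

- *$G$ is a simple graph of treewidth $2$,*
- *$\mathbf A$ is symmetric with exactly one negative eigenvalue, and*
- *every principal submatrix of $\mathbf A$ of order at most $n-1$ is positive definite.*

*On these inputs, neither distribution can be sampled in polynomial time within total variation distance $1/2$, unless NP = RP.*

By [8], one negative eigenvalue is the fewest possible unless NP = RP. Chen and Liu show that their curvature hypothesis cannot be relaxed for general weight functions [8, Remark 1.18], whereas Theorem 6 concerns determinantal weights. Our kernel is exponentially ill-conditioned, and we do not bound its treewidth. The proof is in Section 4.

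## 2 Proof of Theorem 3

A *pairing* of $\Lambda_{2k}$ is a renaming of its generators as $\theta_1,\bar\theta_1,\dots,\theta_k,\bar\theta_k$. Given a pairing and $\mathbf b\in\mathbb Q^k$, put

$$
x(\mathbf b)=\Bigl(\sum_i b_i\theta_i\Bigr)\Bigl(\sum_i b_i\bar\theta_i\Bigr).
$$

These elements are central and square to zero. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors, and let $\operatorname{Top}$ extract the coefficient of $x(\mathbf e_1)\cdots x(\mathbf e_k)$. Moving the $\theta$'s in front of the $\bar\theta$'s gives

$$
\operatorname{Top}\bigl(x(\mathbf b_1)\cdots x(\mathbf b_k)\bigr)=\det(\mathbf b_1,\dots,\mathbf b_k)^2. \tag{1}
$$

Put $\mathbf e_0=\mathbf 0$. To each edge $ij$ of the complete graph on $\{0,\dots,k\}$ we assign the *edge element* $x(\mathbf e_i-\mathbf e_j)$. For $k$ edge elements, (1) equals $1$ if the edges form a spanning tree and $0$ otherwise. Let $R_a\subseteq\Lambda^{2a}$ be the span of all products of $a$ edge elements.

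Both directions of the proof use an integer $d\ge2$, which eventually tends to infinity. Call a quantity *small* if it is at most

$$
2^{O(N\log d/d)}\,L^{O_d(1)},
$$

where the constant in the first exponent is absolute. For example, $\dim\Lambda^p$ is small for $p\le2N/d$. Both reductions are deterministic. If the subroutine they call is randomized, we repeat each call and take a majority.

**Upper bounds.** A *branching program* is an acyclic digraph with a source and a sink, whose arcs are labeled by rationals or by single generators. Its value is the sum, over all source–sink paths, of the ordered product of the labels.

**Claim 7.** *The coefficient of $\xi_1\cdots\xi_N$ in the value of a branching program can be computed in time $2^NL^{O(1)}$. This problem has base at most $\gamma$.*

*Proof.* For the first statement, process the nodes in topological order and store one element of $\Lambda_N$ at each.

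For the second, assume $N\ge d$ and write $N=p_1+\dots+p_d$ with $1\le p_j\le2N/d$. Only paths with exactly $N$ generator arcs contribute. Cut each such path just after its $(p_1+\dots+p_j)$-th generator arc, for $j=1,\dots,d-1$.

There are at most $L^{d-1}$ choices of cut nodes. For each choice, the sum over paths factors as $\omega_1\cdots\omega_d$, where $\omega_j\in\Lambda^{p_j}$ is the sum over the possible $j$-th segments. Dynamic programming computes each $\omega_j$ in small time. An algorithm for WEDGE with running time $\beta^NL^q$, where $q\ge1$, thus gives total time $\beta^N2^{O(qN\log d/d)}L^{O_{d,q}(1)}$. Let $d\to\infty$. ∎

Now take $k=n$ and index the pairs of generators by $V$. For $e=uv$, put $f_e=x(\mathbf e_u-\mathbf e_v)-x(\mathbf e_u)x(\mathbf e_v)$. Loops can be deleted beforehand. The forest identity of [4] states that

$$
\operatorname{Top}\Bigl(\prod_{v\in V}(1+x(\mathbf e_v))\prod_{e\in S}f_e\Bigr)
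$$

is $1$ if $S$ is a forest and $0$ otherwise. It also covers parallel edges, because $f_e^2=0$. Expanding a determinant into principal minors gives

$$
\mathsf Z_{\mathrm F}(\mathbf A,G)=\operatorname{Top}\Bigl(\prod_{v\in V}(1+x(\mathbf e_v))\cdot\det\bigl(\mathbf I+\mathbf A\operatorname{diag}(f_e)\bigr)\Bigr). \tag{2}
$$

For (c), take $k=r$ and let $\mathbf u_e$ be the row of $\mathbf U$ indexed by $e$. By (1) and the Cauchy–Binet formula,

$$
\operatorname{Top}\Bigl(\prod_{i=1}^r(1+x(\mathbf e_i))\prod_{e\in S}x(\mathbf u_e)\Bigr)=\det\bigl((\mathbf U\mathbf U^\top)_S\bigr).
$$

Write $K_G(w)=\sum_{S\in\mathcal T}\prod_{e\in S}w_e$. Expanding in the diagonal entries shows that, for every diagonal $\mathbf D$,

$$
\mathsf Z_{\mathrm T}(\mathbf D+\mathbf U\mathbf U^\top,G)=\operatorname{Top}\Bigl(\prod_{i=1}^r(1+x(\mathbf e_i))\cdot K_G(w)\Bigr),\qquad w_e=D_{ee}+x(\mathbf u_e). \tag{3}
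$$

By the matrix-tree theorem, $K_G(w)$ is a determinant.

The determinant has a polynomial-size branching program that is valid over every commutative ring [17]. The matrix entries in (2) and (3) are even elements with polynomially many terms. Claim 7 therefore applies, with $N=2n$ and $N=2r$ respectively. So (b) and (c) have base at most $\gamma^2$, and they take time $4^nL^{O(1)}$ and $4^rL^{O(1)}$.

As observed in [18], $\mathsf Z_{\mathrm T}(\mathbf A,G)$ is the coefficient of $y^{n-1}$ in $\mathsf Z_{\mathrm F}(y\mathbf A,G)$. Interpolation at $y=1,\dots,n$ reduces (a) to (b) and preserves the restrictions on $\mathbf A$. It remains to prove the lower bound for the restricted forms of (a) and (c).

**Reduction to edge elements.** A pairing identifies $\Lambda^1$ with $\mathbb Q^k\otimes\mathbb Q^2$. The group $\mathrm{SL}_2$ acts on the second factor, and hence on $\Lambda_{2k}$ by automorphisms. This action preserves every $x(\mathbf b)$ and the functional $\operatorname{Top}$.

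We use two standard facts [11]. First, rational representations of $\mathrm{SL}_2$ are direct sums of the irreducibles $\mathrm{Sym}^s\mathbb Q^2$. We call the sum of all copies of $\mathrm{Sym}^s\mathbb Q^2$ the component of *type* $s$. Second, by Schur–Weyl duality, each nonzero component of $(\mathbb Q^2)^{\otimes p}$ is irreducible under the joint action of $\mathrm{SL}_2$ and the permutations of the $p$ factors. The types that occur satisfy $s\le p$ and $s\equiv p\pmod 2$.

**Claim 8.** *The type-$s$ component of $\Lambda^p$ lies in the span of $R_{(p-s)/2}\cdot\Lambda^s$.*

*Proof.* Let $\varepsilon\in\mathbb Q^2\otimes\mathbb Q^2$ be the alternating tensor. The type-$s$ component of $(\mathbb Q^2)^{\otimes p}$ contains $\varepsilon^{\otimes(p-s)/2}\otimes\mathrm{Sym}^s\mathbb Q^2$. By irreducibility, it is spanned by the images of this subspace under permutations of the factors.

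Multiplication $(\mathbb Q^k)^{\otimes p}\otimes(\mathbb Q^2)^{\otimes p}\to\Lambda^p$ is surjective and equivariant, so it maps type $s$ onto type $s$. Up to sign, a copy of $\varepsilon$ in two positions carrying $\mathbf e_i$ and $\mathbf e_j$ contributes the factor

$$
\theta_i\bar\theta_j-\bar\theta_i\theta_j=x(\mathbf e_i)+x(\mathbf e_j)-x(\mathbf e_i-\mathbf e_j),
$$

which lies in $R_1$. ∎

**Claim 9.** *In small time, the answer to an instance of WEDGE can be written as a signed sum of values*

$$
\operatorname{Top}(\rho_0\rho_1\cdots\rho_d). \tag{4}
$$

*Each value is taken in $\Lambda_{2k}$ with $k\le N/2+O_d(1)$. Each $\rho_j$ is an explicit rational combination of products of $a_j$ edge elements, where $3\le a_j\le N/d+O_d(1)$ and $\sum_j a_j=k$.*

*Proof.* **Step 1: few factors of low degree.** Let $\tau=d^3$. By appending new generators as factors, we may assume that $2^\tau$ divides $N$. Fewer than $d$ factors have degree above $N/d$. Expand these into monomials and split each monomial into generators. This creates at most $L^d$ instances.

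In each instance, multiply consecutive factors together, closing a group once its degree reaches $N/d$. After absorbing scalars, and adding factors $1$ if necessary, we have a product $\omega_1\cdots\omega_d$ with degrees $p_j\le2N/d$ that sum to $N$.

**Step 2: commuting actions.** Index the generators by $(\sigma,i)\in\{\pm1\}^\tau\times[N/2^\tau]$, so that

$$
\Lambda^1=(\mathbb Q^2)^{\otimes\tau}\otimes\mathbb Q^{N/2^\tau}.
$$

For $t\in[\tau]$, the $t$-th pairing takes the generators with $\sigma_t=1$ as the $\theta$'s. The partner of each is obtained by flipping $\sigma_t$. The corresponding copy of $\mathrm{SL}_2$ acts on the $t$-th tensor factor, so the $\tau$ actions commute. Hence $\Lambda^p$ splits into joint components of types $(s_1,\dots,s_\tau)$.

Every type that occurs in $\Lambda^p$ satisfies

$$
\sum_{t=1}^{\tau}s_t^2\le Np. \tag{5}
$$

To see this, define $\chi_t\in\{\pm1\}^N$ by $\chi_t(\sigma,i)=\sigma_t$. In the $t$-th copy of $\mathrm{SL}_2$, the matrix $\operatorname{diag}(y,y^{-1})$ multiplies $\xi_I$ by $y^{\langle\mathbf 1_I,\chi_t\rangle}$. So the monomials form a basis of joint weight vectors. A nonzero component of type $(s_1,\dots,s_\tau)$ contains a highest weight vector of that weight. Hence some $I$ with $|I|=p$ has $\langle\mathbf 1_I,\chi_t\rangle=s_t$ for all $t$. The $\chi_t$ are orthogonal with squared norm $N$, and (5) is Bessel's inequality for $\mathbf 1_I$.

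**Step 3: choosing a pairing.** Split each $\omega_j$ into joint components and expand the product into at most $(N+1)^{\tau d}$ terms. Fix one term, and again call its factors $\omega_j$. Let $(s_{j,1},\dots,s_{j,\tau})$ be the type of $\omega_j$.

By (5), $\sum_t\sum_j s_{j,t}^2\le N^2$. So some $t$ has $\sum_j s_{j,t}^2\le N^2/\tau$, and the Cauchy–Schwarz inequality gives

$$
s:=\sum_{j=1}^d s_{j,t}\le N\sqrt{d/\tau}=N/d.
$$

We use the $t$-th pairing for this term. The desired coefficient agrees with $\operatorname{Top}$ up to a known sign.

**Step 4: removing the non-invariant part.** By Claim 8,

$$
\omega_j=\sum_{|I|=s_{j,t}}\rho_{j,I}\,\xi_I\qquad\text{with }\rho_{j,I}\in R_{(p_j-s_{j,t})/2}.
$$

Expanding the product gives

$$
\prod_j\binom{N}{s_{j,t}}\le\binom{dN}{s}\le(\mathrm e d^2)^{N/d}
$$

terms, which is a small number. Each has the form $\rho_1\cdots\rho_d\,\zeta$ with $\zeta\in\Lambda^s$, and $s$ is even because $N$ is.

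The functional $\zeta\mapsto\operatorname{Top}(\rho_1\cdots\rho_d\,\zeta)$ is $\mathrm{SL}_2$-invariant, so it vanishes on every component of nonzero type. We may therefore replace $\zeta$ by its type-$0$ component $\rho_0$. By Claim 8, $\rho_0\in R_{s/2}$.

Finally, add $3(d+1)$ new pairs of generators. Multiply each $\rho_j$ by three of the new elements $x(\mathbf e_i)$, using each of them once. This preserves (4) and ensures $a_j\ge3$.

**Running time.** The joint components are the joint eigenspaces of the $\tau$ Casimir operators, which are explicit rational matrices. A basis of $R_a$ consisting of products is found inductively: multiply such a basis of $R_{a-1}$ by all edge elements and discard dependent vectors. The $\rho_{j,I}$ and $\rho_0$ are then obtained by solving linear systems. All of this linear algebra takes place in degrees at most $2N/d$, so the time and the bit lengths are small. ∎

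**Encoding by DPPs.** We now evaluate (4) in two ways, assuming that no $\rho_j$ is zero. The first stores the terms of the $\rho_j$ in cycles of the kernel, in the spirit of symmetric determinantal representations [12].

**Claim 10.** *The value (4) can be computed in small time with an oracle for (a). Every query has $k+1$ vertices and a positive definite kernel of treewidth at most $2$.*

*Proof.* Let $G$ have vertex set $\{0,\dots,k\}$. For each $j$ and each term $c\,x_1\cdots x_a$ of $\rho_j$, where $a=a_j$, add new edges $g_1,\dots,g_a$ whose edge elements are $x_1,\dots,x_a$. Call these edges a *block*. Define a symmetric matrix $\mathbf M$, depending on variables $z_0,\dots,z_d$, by putting

$$
M_{g_ig_{i+1}}=M_{g_{i+1}g_i}=1\quad(i<a),\qquad M_{g_ag_1}=M_{g_1g_a}=c\,z_j
$$

in each block, and zero elsewhere. The graph of $\mathbf M$ is a disjoint union of cycles.

Let $|S|=k$, and consider a term of the Leibniz expansion of $\det(\mathbf M_S)$ that has degree one in every $z_j$. A transposition that uses an entry $cz_j$ uses it twice. So for each $j$, the permutation must run around a whole block of $\rho_j$. Since $\sum_j a_j=k$, these $d+1$ blocks exhaust $S$.

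Each block can be traversed in two directions, with sign $(-1)^{a_j-1}$. By (1), the coefficient of $z_0\cdots z_d$ in $\mathsf Z_{\mathrm T}(\mathbf M,G)$ is therefore

$$
(-1)^{k-d-1}\,2^{d+1}\operatorname{Top}(\rho_0\cdots\rho_d).
$$

The polynomial $\mathsf Z_{\mathrm T}(\mathbf M+\lambda\mathbf I,G)$ has degree at most $k$ in each of $\lambda,z_0,\dots,z_d$. We interpolate it from $(k+1)^{d+2}$ queries, taking all values of $\lambda$ large enough for strict diagonal dominance. ∎

The second encoding stores the terms in the graph.

**Claim 11.** *The value (4) can be computed in small time with an oracle for (c). Every query has $r=k$ and a simple series-parallel graph.*

*Proof.* Start with vertices $v_0,\dots,v_{d+1}$. For each $j$, each term $c\,x_1\cdots x_a$ of $\rho_j$, and each $J\subseteq[a]$, put $\alpha=1+(-1)^{|J|}c\,z_j$. Add a *branch* consisting of a new vertex $u$ and

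- an edge $v_ju$ of weight $\alpha$,
- an edge $uv_{j+1}$ of weight $1-\alpha$, and
- for each $i\in J$, a new two-edge path from $u$ to $v_{j+1}$ with weights $x_i$ and $1$.

The resulting graph $G$ is simple and series-parallel, so its treewidth is at most 2. Its size is small because each $2^{a_j}$ is small. Let $w$ denote its edge weights.

Describe a two-terminal network by the pair $(P,Q)$. Here $P$ is the total weight of its spanning trees, and $Q$ is that of its two-component spanning forests that separate the terminals. An edge of weight $y$ has pair $(y,1)$. Series and parallel composition give, respectively,

$$
(P_1P_2,\;P_1Q_2+Q_1P_2)\quad\text{and}\quad(P_1Q_2+Q_1P_2,\;Q_1Q_2).
$$

Write $\sim$ for equality up to a factor that has constant term $1$ and does not depend on $z_0,\dots,z_d$.

Since $x_i^2=0$, a two-edge path has pair $(x_i,1+x_i)=(1+x_i)(x_i,1)\sim(x_i,1)$. With $X_J=\sum_{i\in J}x_i$, the pair of a branch is thus

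$$
\sim\bigl(\alpha(1-\alpha+X_J),\;1+X_J\bigr)\sim\Bigl(\alpha-\frac{\alpha^2}{1+X_J},\;1\Bigr).
$$

It follows that $K_G(w)\sim\prod_jC_j$, where $C_j$ is the sum of $\alpha-\alpha^2/(1+X_J)$ over the branches between $v_j$ and $v_{j+1}$. Each $C_j$ is a polynomial of degree at most two in $z_j$ alone.

Because the $x_i$ commute and square to zero,

$$
\frac1{1+X_J}=\sum_{W\subseteq J}(-1)^{|W|}\,|W|!\prod_{i\in W}x_i.
$$

By inclusion–exclusion, the branches of one term contribute

$$
c\sum_{J\subseteq[a]}(-1)^{|J|}\Bigl(1-\frac2{1+X_J}\Bigr)=-2\,a!\,c\,x_1\cdots x_a
$$

to the coefficient of $z_j$ in $C_j$. That coefficient is therefore $-2\,a_j!\,\rho_j$. The product $\rho_0\cdots\rho_d$ already has top degree, so the factor hidden by $\sim$ does not affect it. Hence

$$
[z_0\cdots z_d]\operatorname{Top}K_G(w)=\prod_{j=0}^d(-2\,a_j!)\cdot\operatorname{Top}(\rho_0\cdots\rho_d). \tag{6}
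$$

To find the left side, it suffices to evaluate $\operatorname{Top}K_G(w)$ at the $3^{d+1}$ points $z\in\{0,1,2\}^{d+1}$. At each point, write $w_e=D_{ee}+x(\mathbf u_e)$ with $D_{ee}\in\mathbb Q$ and $\mathbf u_e\in\{0,\pm1\}^k$. By (3), $\operatorname{Top}K_G(w)$ is the coefficient of $\lambda^0y^{2k}$ in

$$
\mathsf Z_{\mathrm T}\bigl(\mathbf D+\lambda\mathbf I+(y\mathbf U)(y\mathbf U)^\top,G\bigr).
$$

This polynomial has degree less than $|V(G)|$ in $\lambda$ and at most $2k$ in $y$. We interpolate it using values of $\lambda$ for which $\mathbf D+\lambda\mathbf I$ is positive definite. ∎

Suppose that the restricted form of (a) or (c) can be solved in time $\beta^\kappa L^q$, where $\kappa$ is its parameter and $q\ge1$. By Claims 9–11, WEDGE can be solved in time

$$
\beta^{N/2}\,2^{O(qN\log d/d)}\,L^{O_{d,q}(1)}
$$

for every $d$. Since $q$ does not depend on $d$, letting $d\to\infty$ gives $\gamma\le\sqrt\beta$. So both restricted problems have base at least $\gamma^2$, and Theorem 3 follows. ∎

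## 3 Proof of Corollary 4

The algorithms were given after (3). By Theorem 3, it remains to show that $\gamma<2$ contradicts the conjecture. We use the standard exterior-algebra test for disjointness (cf. [2, 10]).

Suppose we must cover $[N]$ by at most $t$ sets from a family whose members have size at most $\Delta\log N$. Close the family under taking subsets. It then has $N^{O(\Delta\log N)}$ members, and a cover exists if and only if $[N]$ can be partitioned into at most $t$ nonempty members.

Enumerate the $2^{O(\sqrt N)}$ integer partitions $N=p_1+\dots+p_\ell$ with $\ell\le t$. For each, put $\omega_j=\sum_I y_{j,I}\,\xi_I$, where $I$ ranges over the members of size $p_j$. The top coefficient of $\omega_1\cdots\omega_\ell$ is a polynomial of degree at most $N$ in the $y_{j,I}$. It has one monomial, with coefficient $\pm1$, for each ordered partition of $[N]$ into members of these sizes.

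By the Schwartz–Zippel lemma, if this polynomial is nonzero, then it is nonzero at random values from $[3N]$ with probability at least $2/3$. Thus $2^{o(N)}$ instances of WEDGE, each of length $2^{o(N)}$, decide the problem. If $\gamma<\beta<2$, the total time is $\beta^N2^{o(N)}L^{O(1)}$ for every fixed $\Delta$. This contradicts the conjecture. ∎

## 4 Proof of Theorem 6

We reduce from Rainbow Path, which is NP-complete [6]. The input is an edge-colored graph $R$ with two distinct vertices $u$ and $v$. The question is whether some $u$–$v$ path has pairwise distinct colors. By adding isolated vertices or unused colors, we may assume that there are $q$ colors and $q+1$ vertices.

We construct two graphs on the same edge set. Let $H_0$ be $R$ together with a new root $o$, joined to every vertex of $R$ by one edge of each color. Put $\mu=|E(H_0)|$ and $k=2\mu$. Extend $H_0$ to a multigraph $H$ as follows.

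- For each color, attach a new cycle at $o$, with one edge $e'$ for each edge $e\in E(H_0)$ of that color.
- For each $e\in E(H_0)$, attach a new pendant edge $e''$ at $o$.

Then $H$ is connected and has $m=3\mu$ edges. It has $(q+1)+(\mu-q)+\mu=k+1$ vertices other than $o$.

Let $G$ consist of $\mu$ triangles sharing one vertex, with edge sets $\{e,e',e''\}$. It is simple, has treewidth 2, and has $n=k+1$ vertices. Its spanning trees are the $k$-sets that omit exactly one edge of each triangle.

A $k$-set that is acyclic in $H$ splits $V(H)$ into two components. Call a spanning tree of $G$ *good* if it is acyclic in $H$ and the component avoiding $o$ contains both $u$ and $v$.

**Claim 12.** *A good spanning tree exists if and only if $R$ has a rainbow $u$–$v$ path.*

*Proof.* Let $S$ be good. Its component avoiding $o$ lies inside $V(R)$, so all vertices of $H$ outside $H_0$ are connected to $o$. Hence $S$ contains every $e''$ and omits exactly one edge of each attached cycle. It follows that $e\in S$ if and only if $e'\notin S$. So $S\cap E(H_0)$ has exactly one edge of each color, and the $u$–$v$ path in $S$ is a rainbow path of $R$.

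Conversely, take a rainbow path with $\ell$ edges. Join the other $q-\ell$ vertices of $R$ to $o$ using the other $q-\ell$ colors. The resulting edge set $X$ has one edge of each color. Then $X\cup\{e':e\notin X\}\cup\{e'':e\in E(H_0)\}$ is good. ∎

Orient $H$ arbitrarily, and let $\mathbf B\in\{0,\pm1\}^{E\times(k+1)}$ be its incidence matrix without the column of $o$. It has full column rank.

For $|S|=k$, let $\mathbf B^S$ consist of the rows in $S$, and let $\mathbf y_S$ be its vector of signed maximal minors. This vector is zero if $S$ contains a cycle of $H$. Otherwise it spans the kernel of $\mathbf B^S$, and by total unimodularity it is, up to sign, the indicator vector of the component avoiding $o$. For every symmetric invertible $\mathbf\Gamma$, two applications of the Cauchy–Binet formula give

$$
\det\bigl((\mathbf B\mathbf\Gamma\mathbf B^\top)_S\bigr)=\det(\mathbf\Gamma)\cdot\mathbf y_S^\top\mathbf\Gamma^{-1}\mathbf y_S. \tag{7}
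$$

Put $M=2^{2m^c+2m+2}$, and define a symmetric matrix $\mathbf Q$ by

$$
\mathbf y^\top\mathbf Q\mathbf y=\Bigl(My_u+\sum_i y_i\Bigr)\Bigl(My_v+\sum_i y_i\Bigr)-\frac12\sum_i y_i^2.
$$

This form is positive on every nonzero $(0,1)$-vector. On such a vector, it is at least $M^2$ if $y_u=y_v=1$, and at most $2Mm$ otherwise. It is negative definite on the hyperplane $My_u+\sum_i y_i=0$. Hence $\mathbf Q$ has one positive and $k$ negative eigenvalues.

Set $\mathbf\Gamma=-\mathbf Q^{-1}$, $g=-\det(\mathbf\Gamma)>0$, and $\mathbf A^0=\mathbf B\mathbf\Gamma\mathbf B^\top$. By Sylvester's law of inertia [13], $\mathbf A^0$ has exactly one negative eigenvalue. Equation (7) becomes

$$
\det(\mathbf A^0_S)=g\cdot\mathbf y_S^\top\mathbf Q\mathbf y_S\qquad(|S|=k). \tag{8}
$$

**Claim 13.** *If $|S|\le k$, then $\mathbf A^0_S$ is positive semi-definite.*

*Proof.* First let $S$ be a forest of $H$ with $k$ edges. Then $\mathbf A^0_S$ has at most one negative eigenvalue, and its determinant is positive by (8). It is therefore positive definite. Equivalently, $\mathbf\Gamma$ is positive definite on the row space of $\mathbf B^S$. Any $k$ or fewer rows of $\mathbf B$ lie in the row space of such a forest, which proves the claim. ∎

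By (8), each good tree has weight at least $gM^2$. All other spanning trees of $G$ together have weight at most $2^m\cdot2Mm\,g\le4^mMg$.

It remains to make the small submatrices definite and to suppress the smaller forests. Let $\mathbf A=\lambda\mathbf A^0+\mathbf I$ for a positive integer $\lambda$ with two properties:

- $\lambda\ge3^mh/g$, where $h\ge1$ is an upper bound on the principal minors of $\mathbf A^0$ obtained from Hadamard's inequality.
- $\mathbf z^\top\mathbf A\mathbf z<0$, where $\mathbf z$ is a rational vector with $\mathbf z^\top\mathbf A^0\mathbf z<0$, found by symmetric Gaussian elimination.

Such a $\lambda$ is computable in polynomial time. The matrix $\mathbf A$ has exactly one negative eigenvalue. By Claim 13, its principal submatrices of order at most $k=n-1$ are positive definite.

For $|S|\le k$, all terms of

$$
\det(\mathbf A_S)=\sum_{S'\subseteq S}\lambda^{|S'|}\det(\mathbf A^0_{S'})
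$$

are nonnegative. Summed over all such $S$, the terms with $|S'|<k$ contribute at most $3^m\lambda^{k-1}h\le\lambda^kg$. Hence each good tree has weight at least $\lambda^kg\,M^2$ under $\mathbf A$. All other forests of $G$ together have weight at most $\lambda^kg\cdot2\cdot4^mM$. The ratio of these two bounds is

$$
\frac{M}{2\cdot4^m}=2\cdot\bigl(2^{m^c}\bigr)^2.
$$

A $2^{m^c}$-approximation to $\mathsf Z_{\mathrm T}(\mathbf A,G)$ or $\mathsf Z_{\mathrm F}(\mathbf A,G)$ therefore reveals whether a good tree exists. By Claim 12, this decides Rainbow Path.

Finally, if good trees exist, they have total probability at least $7/8$ under either distribution. A sampler with total variation error at most $1/2$ would output one with probability at least $3/8$. Goodness can be checked in polynomial time, so such a sampler implies NP = RP. ∎
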